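\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myassum}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfh}{\mathsf{h}}
\newcommand{\sfk}{\mathsf{k}}
\newcommand{\sfm}{\mathsf{m}}
\newcommand{\sfn}{\mathsf{n}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\sfN}{\mathsf{N}}

\title{\bf A Risk-Sensitive Global Maximum Principle for Fully Coupled FBSDEs with Small Coupling: Quadratic Generators and Nonsmooth Random Disutilities}
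\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study risk-sensitive control of a fully coupled forward-backward system with a scalar backward state, controlled diffusion and an arbitrary control domain. The global maximum principle of Lin and Shi concerns a Lipschitz generator and an exponential criterion. We extend it in two directions. First, the generator may be quadratic in $z$, with a risk index depending on the forward state and the control, provided that the terminal function and the generator at $y=z=0$ are bounded. Second, the exponential may be replaced by a random, locally Lipschitz disutility that is strictly differentiable at the optimal cost. The maximum condition then contains a conditional risk premium, which is finite for the exponential but may be infinite in general. The results hold for $C^2$ coefficients with suitable derivative bounds and sufficiently small coupling, under an integrability condition near the optimal control. A counterexample shows that this last condition cannot be omitted, even in the setting of Lin and Shi. Their boundedness assumption on the process $q$ is removed when $\sigma_z$ does not depend on the state, and is replaced by a moment condition otherwise.

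\vspace{2mm}
\noindent{\bf Keywords:}\quad fully coupled forward-backward stochastic differential equation, quadratic generator, risk-sensitive control, global maximum principle, nonsmooth utility.

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20,\quad 60H10,\quad 49K45

\section{Introduction}

A controller's attitude to risk can enter a model in two places. One may apply a disutility to the total cost, as in the exponential criterion of Jacobson \cite{Jacobson} and Whittle \cite{Whittle}. One may also evaluate future costs recursively, by a backward stochastic differential equation (BSDE) with a quadratic generator, as in El Karoui and Hamad\`ene \cite{EH}. For the exponential criterion and a forward state equation, Lim and Zhou \cite{LZ} derived a maximum principle from that of Peng \cite{Peng}, assuming a smooth value function. Djehiche et al.\ \cite{DTT} dispensed with this smoothness.

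For forward-backward equations (FBSDEs) and nonconvex control domains, Yong \cite{Yong} obtained optimality conditions containing unknown parameters. Hu \cite{Hu} avoided such parameters in the decoupled case by expanding around a shifted value of $Z$. Hu, Ji and Xue \cite{HJX} carried this idea over to fully coupled Lipschitz systems with small coupling. They assume either that the martingale integrand $q$ of a decoupling equation is bounded, or that the diffusion coefficient is linear in $z$. Building on the first alternative, Lin and Shi \cite[Theorem 3.1]{LS} stated a global maximum principle for
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=b(t,X(t),Y(t),Z(t),u(t))\,dt+\sigma(t,X(t),Y(t),Z(t),u(t))\,dW(t),\\
-dY(t)&=g(t,X(t),Y(t),Z(t),u(t))\,dt-Z^\top(t)\,dW(t),\\
X(0)&=x_0,\qquad Y(T)=\phi(X(T)),
\end{aligned}\right.
\end{equation}
with a Lipschitz generator $g$ and the criterion $\E e^{\theta L(u)}$, where
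\begin{equation}\label{cost}
L(u):=\int_0^Tl(t,X(t),Y(t),Z(t),u(t))\,dt+f(X(T),Y(0)).
\end{equation}

Quadratic generators were treated by Hu, Ji and Xu \cite{HJXu} for bounded terminal values. Hu, Li and Wen \cite{HLW} allow unbounded terminal values, with a convex generator and a state-independent diffusion. In both papers the forward equation does not contain $(Y,Z)$. Partial observation and jumps are studied in \cite{LS25}. Criteria other than the exponential have been considered for forward equations. Isoh\"at\"al\"a and Haskell \cite{IH} treat differentiable risk functionals. Bonalli and Bonnet \cite{BB} treat nonsmooth coherent risk measures, assuming convex velocity sets when the diffusion is controlled.

We know of no global maximum principle in which a quadratic BSDE feeds back into the forward drift and diffusion. This paper proves one, for the criterion $\E F(L(u))$ with a general disutility $F$. We work under a stability hypothesis that holds for small coupling, and under an integrability condition near the optimal control. The contributions are the following.
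\begin{itemize}
\item The generator may contain a term $\frac12\theta_0(t,x,u)|z|^2$, provided that $\phi$ and $g(t,x,0,0,u)$ are bounded. In particular, $g_x$ and $g_{xx}$ may grow quadratically in $z$. The Lipschitz case with unbounded data is covered as well.
\item The disutility $F$ may be random, and it need not be convex or twice differentiable. We ask that it be locally Lipschitz and almost surely strictly differentiable at the optimal cost. The criterion therefore need not be a function of the law of the cost, and no density is assumed. For variations that change the diffusion, the maximum condition is informative where a conditional risk premium is finite. This is always so for the exponential.
\item If $\sigma_z$ does not depend on the state and the coupling is small enough, no hypothesis on the decoupling equation is needed. For general $\sigma$, a moment condition replaces the boundedness of $q$.
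\item For $F(x)=e^{\theta x}$ we obtain the Hamiltonian of \cite{LS}, with corrected adjoint equations. No exponential integrability is assumed in \cite{LS}, and we show that the conclusion can fail without it.
\end{itemize}

Several ingredients are borrowed. The shift of $Z$ and its algebraic equation come from \cite{Hu,HJX}, and the coupled adjoint equation is of the kind used in \cite{Yong}. The contraction argument for small coupling follows \cite{PT,HJX}. The use of BMO estimates for linearized quadratic equations follows \cite{BC,HJXu}. To handle a nonsmooth $F$ we average over the position of the spike. This is related to Wschebor's theorem on small Brownian increments \cite{Wschebor}. The estimate that we need, Lemma \ref{lem-average}, is a martingale version of the known rate for the max-sliced $1$-Wasserstein distance; see \cite{Boedihardjo} and the references there.

Section 2 contains the problem and the hypotheses. The results are stated in Section 3 and proved in Section 4. Section 5 gives three examples, and Section 6 concludes.

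{\bf Notations.} We write $\vartheta=(x,y,z)$, $\vartheta^\circ=(x,y)$ and $\Theta=(X,Y,Z)$. The derivative $D\psi$ with respect to $\vartheta$ is regarded as a linear map, and $D^2\psi$ is the Hessian. Partial gradients of scalar functions, such as $f_x$, are columns. The $j$th column of a matrix $S$ is $S^j$, and $\la S,S'\ra=\tr(S^\top S')$. The norm of $L^\alpha(\Omega)$ is $\|\cdot\|_\alpha$. The constant $C$ may change from line to line.

\section{Problem formulation}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented natural filtration $(\cF_t)$. In \eqref{state}, $(X,Y,Z)$ takes values in $\R^n\times\R\times\R^d$. Let $\mathbb S^\alpha$ be the space of progressively measurable triples with $X,Y$ continuous and
$$
\|\Theta\|_\alpha:=\Big\|\sup_t|X(t)|+\sup_t|Y(t)|+\Big(\int_0^T|Z|^2dt\Big)^{1/2}\Big\|_\alpha<\infty .
$$
Fix $\beta\ge8$ and put
$$
r:=\frac{\beta}{\beta-5},\qquad \beta_*:=\frac{\beta}{\beta-4}.
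$$
The control domain is any nonempty set $U\subseteq\R^k$. A control is admissible if it is progressively measurable, takes values in $U$, and satisfies $\sup_t\E|u(t)|^\beta<\infty$. The setting of \cite{LS} has $d=1$ and $\beta=8$.

Let $F:\Omega\times\R\to\R$ be $\cF_T\otimes\mathcal B(\R)$-measurable and locally Lipschitz in its second argument. The problem is to minimize
\begin{equation}\label{J}
J(u):=\E F(L(u))
\end{equation}
over admissible controls, where $J(u)=+\infty$ if $\E F(L(u))^+=\infty$. Throughout, $\bar u$ is an optimal control with $J(\bar u)$ finite, $\bar\Theta$ is its state, and $\bar L=L(\bar u)$. We abbreviate $\psi(t,\bar\Theta(t),\bar u(t))$ to $\psi(t)$, and likewise for derivatives. Derivatives of $f$ and $\phi$ without arguments are evaluated at the optimum.

\begin{myassum}\label{A1}
The coefficients are Borel functions, of class $C^2$ in the state variables. There is a constant $K$ such that the following hold.
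\begin{itemize}
\item[(i)] The first and second derivatives of $b,\sigma,\phi$ are bounded by $K$, and $|b(t,0,u)|+|\sigma(t,0,u)|\le K(1+|u|)$.
\item[(ii)] The second derivatives of $l,f$ are bounded by $K$. Moreover $|l(t,0,u)|\le K(1+|u|^2)$ and $|Dl(t,0,u)|\le K(1+|u|)$.
\item[(iii)] Either {\rm(L)} $g$ satisfies the conditions imposed on $b$, or {\rm(Q)}
\begin{gather*}
|\phi|+|g(t,x,0,0,u)|+|g_y|+|g_{zz}|\le K,\qquad |g_z|+|g_{xz}|+|g_{yz}|\le K(1+|z|),\\
|g_x|+|g_{xx}|+|g_{xy}|+|g_{yy}|\le K(1+|z|^2).
\end{gather*}
\end{itemize}
\end{myassum}

Put $\|h\|_{BMO}^2:=\sup_\tau\|\E[\int_\tau^T|h|^2dt\,|\,\cF_\tau]\|_\infty$, where $\tau$ runs over stopping times. We use three known facts.
\begin{itemize}
\item[(B1)] (\cite{Kobylanski}, \cite[Chapter 7]{Zhang}) In case (Q), for every continuous adapted $X$ and every control, the backward equation in \eqref{state} has a unique solution with $Y$ bounded. It satisfies $\|Y\|_\infty+\|Z\|_{BMO}\le K_0$, where $K_0$ depends only on $K$ and $T$.
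\item[(B2)] (\cite[Theorems 2.3 and 3.1]{Kazamaki}) If $\|h\|_{BMO}\le M$, the stochastic exponential $\mathcal E$ of $\int h^\top dW$ is a martingale. There are $\alpha_0>1$ and $C$, depending only on $M$, such that $\E[|V|\mathcal E(T)/\mathcal E(t)\,|\,\cF_t]\le C\,\E[|V|^{\alpha_0}|\,\cF_t]^{1/\alpha_0}$ for every random variable $V$.
\item[(B3)] (\cite{BaBe,DT}) If $V$ is continuous and adapted and $\alpha\ge2$, then
$$\Big\|\Big(\int_0^T|V|^2|h|^2dt\Big)^{1/2}\Big\|_\alpha\le C_\alpha\|h\|_{BMO}\big\|\sup_t|V(t)|\big\|_\alpha.$$
\end{itemize}

Consider linear systems
\begin{equation}\label{linear}
\left\{\begin{aligned}
dX&=(\mathfrak b\Theta+b^0)\,dt+(\mathfrak s\Theta+\sigma^0)\,dW,& X(0)&=x,\\
-dY&=(\mathfrak g\Theta+g^0)\,dt-Z^\top dW,& Y(T)&=\mathfrak fX(T)+\phi^0 .
\end{aligned}\right.
\end{equation}
The data $\mathfrak d=(x,b^0,\sigma^0,g^0,\phi^0)$ are measured by
$$
\|\mathfrak d\|_\alpha:=\Big\||x|+\int_0^T(|b^0|+|g^0|)\,dt+\Big(\int_0^T|\sigma^0|^2dt\Big)^{1/2}+|\phi^0|\Big\|_\alpha .
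$$
Let $\mathcal C$ be the class of coefficients, with $\mathfrak b,\mathfrak s,\mathfrak g$ progressively measurable and $\mathfrak f$ measurable for $\cF_T$, whose blocks are bounded by the supremum norms of the corresponding partial derivatives of $b,\sigma,g,\phi$. In case (Q), the requirement on $\mathfrak g_x$ and $\mathfrak g_z$ is instead that $|\mathfrak g_x|\le Kh^2$ and $|\mathfrak g_z|\le Kh$ for some $h$ with $\|h\|_{BMO}\le\sqrt T+2K_0$.

\begin{myassum}\label{A2}
For every admissible control, \eqref{state} has a unique solution in $\mathbb S^\beta$, where $Y$ is required to be bounded in case {\rm(Q)}. For $\alpha\in\{\beta/4,\beta\}$, every system \eqref{linear} with coefficients in $\mathcal C$ and $\|\mathfrak d\|_\alpha<\infty$ has a unique solution in $\mathbb S^\alpha$, and $\|\Theta\|_\alpha\le C\|\mathfrak d\|_\alpha$ uniformly over $\mathcal C$.
\end{myassum}

The \emph{linearized system} is \eqref{linear} with coefficients $Db(t),D\sigma(t),Dg(t),\phi_x^\top$. Let $\nabla\Theta=(\nabla X,\nabla Y,\nabla Z)$ be its matrix solution with $\nabla X(0)=I_n$ and all other data zero.

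\begin{myassum}\label{A3}
{\rm(i)} Almost surely, $\nabla X(t)$ is invertible for all $t$. {\rm(ii)} Either {\rm(a)} $\sigma_z$ does not depend on $(x,y,z)$, or {\rm(b)} $\E(\int_0^T|\nabla Z|^4dt)^{\beta/4}<\infty$.
\end{myassum}

Write $\Pi:=\nabla\Theta(\nabla X)^{-1}=[I_n,p,K_1]^\top$, $\hat b:=Db(t)\Pi$ and $\hat\sigma_j:=D\sigma^j(t)\Pi$. By It\^o's formula, $p$ solves
\begin{equation}\label{pq}
-dp=\Big\{(Dg(t)\Pi)^\top+\hat b^\top p+\sum_j\hat\sigma_j^\top q^j\Big\}dt-q\,dW,\qquad p(T)=\phi_x,\qquad K_1^j=q^j+\hat\sigma_j^\top p .
\end{equation}
For $d=1$ this is the first-order decoupling equation of \cite{HJX,LS}. A \emph{test pair} is a progressively measurable process $(v,\Delta)$ with values in $U\times\R^d$ that satisfies the algebraic equation
\begin{equation}\label{algebra}
\Delta(t)=\delta\sigma^\top(t)p(t),\qquad\text{where }\ \delta\psi(t):=\psi(t,\bar X(t),\bar Y(t),\bar Z(t)+\Delta(t),v(t))-\psi(t).
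\end{equation}
The next proposition gives sufficient conditions for the last two assumptions. Put $c_1:=\max\{\|b_y\|_\infty,\|b_z\|_\infty,\|\sigma_y\|_\infty,\|\sigma_z\|_\infty\}$.

\begin{myprop}\label{prop}
Suppose that Assumption \ref{A1} holds.
\begin{itemize}
\item[(i)] In case {\rm(L)} with $\beta=8$, the smallness condition \cite[Assumption 2(iii)]{LS} implies Assumption \ref{A2}. If moreover $d=1$ and \eqref{pq} has a solution with $p$, $q$ and $(1-p^\top\sigma_z)^{-1}$ bounded, as in the bounded case of \cite{HJX}, then Assumption \ref{A3} holds.
\item[(ii)] There is $\beta_0\ge8$, depending only on $K,T$ and equal to $8$ in case {\rm(L)}, with the following property. For each $\beta\ge\beta_0$ there is $c_*=c_*(\beta,K,T,n,d)>0$ such that $c_1\le c_*$ implies Assumptions \ref{A2} and \ref{A3}{\rm(i)}. In that case $p$ is bounded, $|p|\,\|\sigma_z\|_\infty\le\frac12$, and \eqref{algebra} has a unique solution $\Delta$ for every $v$.
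\end{itemize}
\end{myprop}

The last hypothesis concerns the disutility. Let $F^*$ be the Lipschitz constant of $F$ on $[\bar L-1,\bar L+1]$. Let $\mathcal U_{N,\delta}$ be the set of admissible controls $u$ with $|u-\bar u|\le N$ that equal $\bar u$ outside some deterministic interval of length at most $\delta$.

\begin{myassum}\label{A4}
{\rm(i)} Almost surely, $F$ is strictly differentiable at $\bar L$. That is, $(F(x)-F(x'))/(x-x')$ has a limit $\chi$ as $x,x'\to\bar L$ with $x\ne x'$. {\rm(ii)} $F^*\in L^r$, and for each $N$ there is $\delta>0$ such that
$$
\mathcal Q(u):=\frac{(F(L(u))-F(\bar L))^+}{1+|L(u)-\bar L|},\qquad u\in\mathcal U_{N,\delta},
$$
is bounded in $L^r$.
\end{myassum}

\begin{Remark}\label{rem-A4}
Part (i) holds if $F$ is $C^1$. It also holds if $F$ is convex or piecewise $C^1$ and $\bar L$ almost surely avoids its kinks. Part (ii) holds if $F$ has a global Lipschitz constant in $L^r$. For $F(x)=e^{\theta x}$ it holds if for each $N$ there is $\delta>0$ with
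\begin{equation}\label{expint}
\sup_{u\in\mathcal U_{N,\delta}}\E e^{r\theta L(u)}<\infty ,
\end{equation}
in particular if $\theta l$ and $\theta f$ are bounded above. We have $r=8/3$ for $\beta=8$, and $r\to1$ as $\beta\to\infty$.
\end{Remark}

\section{Main result}

\subsection{A global maximum principle for a general disutility}

Put $\chi(t):=\E[\chi|\cF_t]$ and
$$
H(t,\vartheta,u):=\chi(t)l(t,\vartheta,u)+\la\mu(t),b(t,\vartheta,u)\ra+\la\nu(t),\sigma(t,\vartheta,u)\ra+\lambda(t)g(t,\vartheta,u).
$$
Here $(\lambda,\mu,\nu)$ takes values in $\R\times\R^n\times\R^{n\times d}$ and solves the first-order adjoint equation
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
d\lambda(t)&=H_y(t)\,dt+H_z^\top(t)\,dW(t),&\lambda(0)&=\E[\chi f_y],\\
-d\mu(t)&=H_x(t)\,dt-\nu(t)\,dW(t),&\mu(T)&=\chi f_x+\lambda(T)\phi_x .
\end{aligned}\right.
\end{equation}
The pathwise sensitivity of the cost to the forward state at time $t$ is the $\cF_T$-measurable vector
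\begin{equation}\label{Lambda}
\Lambda(t):=(\nabla X^\top(t))^{-1}\big[\nabla X^\top(T)f_x+\sfc(T)-\sfc(t)\big],\qquad \sfc(t):=\int_0^t(Dl(s)\nabla\Theta(s))^\top ds .
\end{equation}
Note that $\Lambda(0)\in L^{\beta/2}$. The second-order adjoint process $\Gamma$ is defined by
\begin{equation}\label{Gamma}
(\nabla X^\top\Gamma\nabla X)(t)=\E\Big[\nabla X^\top(T)(\chi f_{xx}+\lambda(T)\phi_{xx})\nabla X(T)+\int_t^T\nabla\Theta^\top D^2H(s)\nabla\Theta\,ds\,\Big|\,\cF_t\Big].
\end{equation}

\begin{mylem}\label{lem-adjoint}
Under Assumptions \ref{A1}--\ref{A4}, equation \eqref{adjoint} has a unique solution with
$$
\Xi:=\sup_t\big(|\chi(t)|+|\lambda(t)|+|\mu(t)|\big)+\Big(\int_0^T|\nu|^2dt\Big)^{1/2}\in L^{\beta_*}.
$$
The process $\Gamma$ is well defined, and $\tilde m(t):=\mu(t)-\lambda(t)p(t)$ equals $\E[\chi\Lambda(t)|\cF_t]$.
\end{mylem}

Let $\tilde n$ be the diffusion coefficient of $\tilde m$, so that $\nu=\tilde n+\lambda q+pH_z^\top$. For a test pair, the increment of the Hamiltonian is
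\begin{equation}\label{Ham}
\begin{aligned}
\mathcal H(t)&:=\delta H(t)-\la H_z(t),\Delta(t)\ra+\tfrac12\tr(\delta\sigma^\top\Gamma\delta\sigma)\\
&\phantom{:}=\chi(t)\delta l+\la\tilde m+\lambda p,\delta b\ra+\la\tilde n+\lambda q,\delta\sigma\ra+\lambda\,\delta g+\tfrac12\tr(\delta\sigma^\top\Gamma\delta\sigma).
\end{aligned}
\end{equation}
The second line follows from \eqref{algebra}.

It remains to define the term that takes the place of a second derivative of $F$. With $[h]:=(-1)\vee(h\wedge1)$, set
$$
B(h):=F(\bar L+[h])-F(\bar L)-\chi\cdot[h],\qquad \varrho(t,y):=\E\big[B(\la\Lambda(t),y\ra)\,\big|\,\cF_t\big],\quad y\in\R^n .
$$
We use the version of $\varrho$ obtained by freezing the Brownian path on $[0,t]$ and integrating out the later increments. It is progressively measurable. Outside a $dt\times d\mathbb P$-null set it is continuous in $y$ and bounded by $2\E[F^*|\cF_t]$. Put
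$$
\mathcal A(t,y):=\limsup_{\rho\downarrow0,\ y'\to y}\frac{2\varrho(t,\rho y')}{\rho^2},\qquad
\mathcal G:=\Big\{(t,\omega):\limsup_{y\to0}\frac{\varrho(t,y)}{|y|^2}<\infty\Big\}.
$$
For $S\in\R^{n\times d}$, define on $\mathcal G$
\begin{equation}\label{premium}
\mathcal R(t,S):=\int_{\R^d}\mathcal A(t,Sz)\,\gamma_d(dz)\in[-\infty,\infty),
\end{equation}
where $\gamma_d$ is the standard Gaussian law. Outside $\mathcal G$, put $\mathcal R(t,0)=0$ and $\mathcal R(t,S)=+\infty$ for $S\neq0$. This is a conditional form of Pratt's premium for a small independent risk \cite{Pratt}. It is computed along the optimal trajectory alone.

\begin{mythm}\label{thm-general}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\bar u$ be optimal for \eqref{J}. Then every test pair $(v,\Delta)$ satisfies
\begin{equation}\label{MP}
\mathcal H(t)+\tfrac12\mathcal R(t,\delta\sigma(t))\ge0,\qquad a.e.,\quad\mathbb P\mbox{-}a.s.
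\end{equation}
\end{mythm}

In the situation of Proposition \ref{prop}(ii), one may take $v\equiv u$ for any $u\in U$. The recursive criterion is a special case, in which the maximum condition has the form found in \cite{HJX} for Lipschitz generators.

\begin{mycor}\label{cor}
Let Assumptions \ref{A1} and \ref{A3}{\rm(ii)} hold, with $\beta\ge\beta_0$ and $c_1\le c_*$. If $\bar u$ minimizes $Y(0)$, then $\lambda>0$, and with $P:=\Gamma/\lambda$ every test pair satisfies
$$
\la p,\delta b\ra+\la q,\delta\sigma\ra+\delta g+\tfrac12\tr(\delta\sigma^\top P\delta\sigma)\ge0,\qquad a.e.,\quad\mathbb P\mbox{-}a.s.
$$
\end{mycor}

\subsection{The exponential criterion}

Let $F(x)=e^{\theta x}$ with $\theta\ne0$. To ease comparison with \cite{LS}, take $d=1$. Define $\zeta(t):=\E[e^{\theta\bar L}|\cF_t]$, write $d\zeta=\theta\zeta\kappa\,dW$, and let $d\mathbb Q:=\zeta(T)\zeta(0)^{-1}d\mathbb P$. Set
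\begin{equation}\label{transform}
\sfk:=\frac{\lambda}{\theta\zeta},\quad H^\theta:=\frac{H}{\theta\zeta},\quad \sfm(t):=\E^{\mathbb Q}[\Lambda(t)|\cF_t],\quad
\sfM(t):=\frac{\Gamma(t)}{\theta\zeta(t)}+\theta\operatorname{Cov}^{\mathbb Q}(\Lambda(t)|\cF_t).
\end{equation}
Let $\sfn$ and $\sfN$ be the diffusion coefficients of $\sfm$ and $\sfM$, and put $\sfh(t):=H^\theta_z(t)$.

\begin{mythm}\label{thm-exp}
Let Assumptions \ref{A1}--\ref{A3} and \eqref{expint} hold, and let $\bar u$ minimize $\E e^{\theta L(u)}$. Then
$$H^\theta=l+\la\sfm+\sfk p,b\ra+\la\sfn+\theta\kappa\sfm+\sfk q+\sfh p,\sigma\ra+\sfk g,$$
and the processes \eqref{transform} satisfy
\begin{equation}\label{RSadjoint}
\left\{\begin{aligned}
d\sfk&=H_y^\theta(t)\,dt+(\sfh-\theta\kappa\sfk)(dW-\theta\kappa\,dt),\\
-d\sfm&=\big\{\hat b^\top\sfm+(Dl(t)\Pi)^\top+\hat\sigma^\top(\sfn+\theta\kappa\sfm)+\theta\kappa\sfn\big\}dt-\sfn\,dW,\\
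-d\sfM&=\big\{\sfM\hat b+\hat b^\top\sfM+\hat\sigma^\top\sfM\hat\sigma+\hat\sigma^\top(\sfN+\theta\kappa\sfM)+(\sfN+\theta\kappa\sfM)\hat\sigma+\theta\kappa\sfN\\
&\qquad+\theta(\sfn+\hat\sigma^\top\sfm)(\sfn+\hat\sigma^\top\sfm)^\top+\Pi^\top D^2H^\theta(t)\Pi\big\}dt-\sfN\,dW,\\
\sfk(0)&=\E^{\mathbb Q}[f_y],\qquad\sfm(T)=f_x,\qquad\sfM(T)=f_{xx}+\sfk(T)\phi_{xx}.
\end{aligned}\right.
\end{equation}
Every test pair satisfies, a.e.\ and $\mathbb P$-a.s.,
\begin{equation}\label{RSMP}
\theta\Big\{\delta l+\la\sfm+\sfk p,\delta b\ra+\la\sfn+\theta\kappa\sfm+\sfk q,\delta\sigma\ra+\sfk\,\delta g+\tfrac12\delta\sigma^\top(\sfM+\theta\sfm\sfm^\top)\delta\sigma\Big\}\ge0 .
\end{equation}
\end{mythm}

\begin{Remark}
Inequality \eqref{RSMP} is the maximum condition of \cite{LS}, with $\sfM$ in the role of $M+kP$. It now holds in case (Q) as well. The equation for $\sfm$ agrees with the one in \cite{LS}, but the other two correct the equations printed there. For example, the initial value $f_y(\bar X(T),\bar Y(0))$ given there for $k$ is in general not $\cF_0$-measurable, and must be replaced by its $\mathbb Q$-mean. Also, the terms $kl_y$ and $kl_z$ do not occur, and $\theta\sfn\sfn^\top$ enters with a plus sign.
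\end{Remark}

\section{Proof of the main result}

Put $w(t):=1$ in case (L) and $w(t):=1+|\bar Z(t)|$ in case (Q). We measure increments of the state by
$$
|\vartheta|_t:=w(t)|\vartheta^\circ|+|z|,\qquad |\Theta|_*:=\sup_t|\Theta^\circ(t)|+\Big(\int_0^T|\Theta(t)|_t^2dt\Big)^{1/2}.
$$
By (B1) and (B3), $\int_0^Tw^2dt$ has all moments, and $\||\Theta|_*\|_\alpha\le C\|\Theta\|_\alpha$ for $\alpha\ge2$.

Let $\psi\in\{b,g,l\}$, with the control fixed at $\bar u(t)$. Changing first $(x,y)$ and then $z$, we obtain from Assumption \ref{A1}
\begin{equation}\label{Dg}
\big|\big(D\psi(t,\bar\Theta+\vartheta)-D\psi(t)\big)\vartheta'\big|\le C\big(|\vartheta|_t|\vartheta'|_t+|z|^2|\vartheta'^\circ|\big).
\end{equation}
Integrate along the same broken line. The last term of \eqref{Dg} vanishes on both of its segments, so
\begin{equation}\label{Taylor}
|\psi(t,\bar\Theta+\vartheta)-\psi(t)-D\psi(t)\vartheta|\le C|\vartheta|_t^2 .
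\end{equation}
The corresponding remainder for $\sigma$ is at most $C|\vartheta|_\sigma^2$. Here $|\vartheta|_\sigma:=|\vartheta^\circ|$ under Assumption \ref{A3}(ii)(a), and $|\vartheta|_\sigma:=|\vartheta|$ otherwise. In either case
\begin{equation}\label{Kbound}
\mathcal K:=|\nabla\Theta|_*^2+\Big(\int_0^T|\nabla\Theta|_\sigma^4dt\Big)^{1/2}\in L^{\beta/2}.
\end{equation}

\subsection{The state equation and the adjoint processes}

\begin{proof}[Proof of Proposition \ref{prop}]
(i) Under the stated smallness condition, \cite[Theorem 2.2]{HJX} applies to every FBSDE with random coefficients that obey the given Lipschitz bounds. For $2\le\alpha\le8$ it gives a unique solution in $\mathbb S^\alpha$, with norm at most $C\|\mathfrak d\|_\alpha$. Here $\mathfrak d$ consists of the initial state and the coefficients at the origin. This proves Assumption \ref{A2}.

Under the additional hypotheses, $K_1$, $\hat b$ and $\hat\sigma$ are bounded. Hence the solution of $d\Phi=\hat b\Phi\,dt+\hat\sigma\Phi\,dW$, $\Phi(0)=I_n$, is invertible, and $\sup_t|\Phi|$ has all moments. By It\^o's formula $\Pi\Phi$ solves the linearized system, so it equals $\nabla\Theta$. Assumption \ref{A3} follows.

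(ii) \emph{Step 1: solvability.} In case (Q), take $\alpha_0$ from (B2) with $M=K(\sqrt T+2K_0)$, and put $\beta_0:=8\vee(4\alpha_0+1)$. In case (L), $\mathfrak g_z$ is bounded, so we may take $h=1$, $\alpha_0=3/2$ and $\beta_0=8$. Let $\alpha\in\{\beta/4,\beta\}$. Then $\alpha\ge2$ and $\alpha>\alpha_0$.

In the forward equation of \eqref{linear}, replace $(Y,Z)$ by a given pair $(y,z)$. The usual estimate gives
$$\|\sup_t|X|\|_\alpha\le C\big(\|\mathfrak d\|_\alpha+c_1\|(0,y,z)\|_\alpha\big).$$
By (B3), applied to $|X|^{1/2}$ with exponent $2\alpha$, the same bound holds for the $L^\alpha$ norm of
$$V:=|\mathfrak fX(T)+\phi^0|+\int_0^T|\mathfrak g_xX+g^0|\,dt.$$
After the Girsanov transformation with kernel $\mathfrak g_z$, the backward equation is solved by a conditional expectation. By (B2) this is the only solution with $\sup_t|Y|\in L^\alpha$, and $|Y(t)|\le C\E[V^{\alpha_0}|\cF_t]^{1/\alpha_0}$. Doob's inequality yields $\|\sup_t|Y|\|_\alpha\le C\|V\|_\alpha$. For every stopping time $\tau\le T$, It\^o's formula for $Y^2$ gives
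$$
\int_0^\tau|Z|^2dt\le C\Big(\sup_tY^2+V^2+\int_0^Th^2Y^2dt+\Big|\int_0^\tau YZ^\top dW\Big|\Big).
$$
By (B3), the Burkholder--Davis--Gundy inequality and localization,
\begin{equation}\label{contraction}
\|\Theta\|_\alpha\le C\big(\|\mathfrak d\|_\alpha+c_1\|(0,y,z)\|_\alpha\big),
\end{equation}
where $C$ does not depend on $c_1$. If $Cc_1\le\frac12$, the map $(y,z)\mapsto(Y,Z)$ is a contraction. This proves the assertion about \eqref{linear}.

For the state equation, define the same map by solving the forward equation and then using (B1). The difference of two images $(X,Y,Z)$ and $(X',Y',Z')$ solves a system of the kind just considered. Its coefficients are averaged derivatives. They belong to $\mathcal C$, with $h=1+|Z|+|Z'|$ in case (Q). By \eqref{contraction} this map is also a contraction, and Assumption \ref{A2} follows.

\emph{Step 2: invertibility.} Estimate \eqref{contraction} also holds on $[t,T]$, with an $\cF_t$-measurable initial state. Apply it to $\one_S\nabla\Theta\,y$, where $S\in\cF_t$ and $y\in\R^n$. Since $S$ is arbitrary,
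$$|\nabla Y(t)y|\le C_0|\nabla X(t)y|\quad\text{a.s.},$$
with $C_0$ independent of $c_1$. By continuity this holds simultaneously for all $t$ and $y$.

Let $\tau$ be the first zero of $\det\nabla X$, with $\tau=\infty$ if there is none. Before $\tau$ we have $|p|\le C_0$, and the differential relations in \eqref{pq} hold. Decrease $c_*$ so that $C_0c_*\le\frac12$. Then $|K_1|\le2|q|+C$, and the drift of $p$ is bounded by
$$C(w^2+w|q|)+Cc_1|q|^2.$$
For $c_*$ small enough, It\^o's formula for $|p|^2$ and localization give $\E\int_0^{\tau\wedge T}|q|^2dt<\infty$. Thus $\hat b$ and $\hat\sigma_j$ are square integrable up to $\tau\wedge T$. Consequently
$$
\det\nabla X(t)=\exp\Big(\int_0^t\tr\big(\hat b-\tfrac12\textstyle\sum_j\hat\sigma_j^2\big)ds+\sum_j\displaystyle\int_0^t\tr\hat\sigma_j\,dW^j\Big)
$$
has a positive limit as $t\uparrow\tau\wedge T$. Hence $\tau=\infty$. Finally, the right side of \eqref{algebra} is a contraction in $\Delta$, because $|p|\,\|\sigma_z\|_\infty\le\frac12$.
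\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-adjoint}]
For data $\mathfrak d$ with $x=0$, let $\Theta$ solve the linearized system, and put
$$
\ell(\mathfrak d):=\E\Big[\chi\Big(\int_0^TDl(t)\Theta\,dt+\la f_x,X(T)\ra+f_yY(0)\Big)\Big].
$$
We have $|\chi|\le F^*$ and $\frac1r+\frac1\beta+\frac4\beta=1$. So $\ell$ is bounded for the norm $\|\cdot\|_{\beta/4}$. Extend $\ell$ to nonadapted data by the Hahn--Banach theorem, represent it by the duality of mixed-norm Lebesgue spaces \cite{BP}, and take optional projections. This gives
\begin{equation}\label{Riesz}
\ell(\mathfrak d)=\E\int_0^T\big(\la\mu,b^0\ra+\la\nu,\sigma^0\ra+\lambda g^0\big)dt+\E[\lambda_T\phi^0].
\end{equation}
By the inequalities of Doob and Stein, $\Xi\in L^{\beta_*}$, with an essential supremum for the moment. Also $\lambda_T\in L^{\beta_*}$. Form $H$ with these processes. Then
\begin{equation}\label{Hint}
\int_0^T(|H_x|+|H_y|)\,dt+\Big(\int_0^T|H_z|^2dt\Big)^{1/2}\in L^\alpha\qquad\text{for all }\alpha<\beta_* .
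\end{equation}
Since $\frac1{\beta_*}+\frac1\beta<1$, the stochastic integrals that arise in products with elements of $\mathbb S^\beta$ are true martingales.

Define $(\lambda',\mu',\nu')$ by the right sides of \eqref{adjoint}, using $\lambda_T$ in the terminal condition. Take bounded progressively measurable $b^1,\sigma^1,g^1$ and a bounded $\cF_T$-measurable $\phi^1$. Let
$$dX=b^1dt+\sigma^1dW,\quad X(0)=0,\qquad -dY=g^1dt-Z^\top dW,\quad Y(T)=\phi^1.$$
This $\Theta$ has all moments. It solves the linearized system with $\psi^0=\psi^1-D\psi(t)\Theta$ for $\psi=b,\sigma,g$, and $\phi^0=\phi^1-\la\phi_x,X(T)\ra$. Thus \eqref{Riesz} becomes
\begin{multline*}
\E\int_0^TDH(t)\Theta\,dt+\E\la\chi f_x+\lambda_T\phi_x,X(T)\ra+\E[\chi f_y]Y(0)\\
=\E\int_0^T\big(\la\mu,b^1\ra+\la\nu,\sigma^1\ra+\lambda g^1\big)dt+\E[\lambda_T\phi^1].
\end{multline*}
By It\^o's formula for $\la\mu',X\ra$ and $\lambda'Y$, the left side also equals the right side with $(\mu',\nu',\lambda',\lambda'(T))$ in place of $(\mu,\nu,\lambda,\lambda_T)$. The two quadruples therefore coincide, which proves existence. Conversely, It\^o's formula shows that every solution with $\Xi\in L^{\beta_*}$ satisfies \eqref{Riesz} for bounded data. This proves uniqueness.

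Next, $|\nabla\Theta^\top D^2H(t)\nabla\Theta|\le C\mathcal W(t)$, where
\begin{equation}\label{W}
\mathcal W(t):=\Xi|\nabla\Theta|_t^2+|\nu|\,|\nabla\Theta|_\sigma^2,\qquad\int_0^T\mathcal W\,dt\le\Xi\mathcal K\in L^{\beta_1},\qquad\beta_1:=\frac{\beta}{\beta-2}>1 .
\end{equation}
The terminal term in \eqref{Gamma} is also bounded by $C\Xi\mathcal K$, so $\Gamma$ is well defined. Finally, $\nabla X^\top\tilde m=\nabla X^\top\mu-\nabla Y^\top\lambda$ has finite-variation part $-\int\chi(t)\,d\sfc(t)$ and terminal value $\chi\nabla X^\top(T)f_x$. Taking conditional expectations gives the formula for $\tilde m$.
\end{proof}

\subsection{Spike variations}

Fix a test pair, an integer $N>1/T$, and a progressively measurable set $A$ on which
\begin{equation}\label{local}
t\le T_N:=T-1/N,\qquad|\bar\Theta|+|\bar u|+|v|+|\Delta|+|\nabla\Theta|+|(\nabla X)^{-1}|+|\sfc|\le N .
\end{equation}
For $s\in[0,T_N]$ and $0<\ep<1/N$, put
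$$
E=E_{s,\ep}:=\big\{(t,\omega)\in A:\ s\le t\le s+\ep,\ (s,\omega)\in A,\ |\sfc(t)-\sfc(s)|\le\sqrt\ep\big\}.
$$
We write $\int_E$ for $\int_0^T\one_E$. Let $u^\ep$ equal $v$ on $E$ and $\bar u$ elsewhere. Then $u^\ep\in\mathcal U_{2N,\ep}$. Let $\Theta^\ep$ be its state, and put $\hat\Theta:=\Theta^\ep-\bar\Theta$ and $\hat L:=L(u^\ep)-\bar L$. Define
\begin{gather*}
a:=\one_A(\nabla X)^{-1}\delta\sigma,\qquad\xi(t):=\int_0^t\one_Ea\,dW,\qquad y_s:=\nabla X(s)\xi(T),\\
e:=(0,0,\one_E\Delta),\qquad\Theta_1:=\nabla\Theta\,\xi,\qquad\tilde\Theta:=\hat\Theta-e,\qquad R:=\tilde\Theta-\Theta_1 .
\end{gather*}
Since $a$ is bounded, $\xi^*:=\sup_t|\xi(t)|$ satisfies $\|\xi^*\|_\alpha\le C_\alpha\sqrt\ep$ for every $\alpha<\infty$.

Constants below may depend on $N$, but not on $s$ or $\ep$. All $o(\cdot)$ terms are uniform in $s$, because the convergence arguments apply along any sequence $(s_j,\ep_j)$ with $\ep_j\to0$.

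\begin{mylem}\label{lem-expansion}
We have
$$
\|\hat\Theta\|_\beta+\|\hat L\|_{\beta/2}\le C\sqrt\ep,\qquad\|R\|_{\beta/4}+\|\hat L-\la\Lambda(s),y_s\ra\|_{\beta/5}\le C\ep,
$$
and $\|R\|_\alpha=o(\sqrt\ep)$ for $2\le\alpha<\beta$.
\end{mylem}

\begin{proof}
The triple $\hat\Theta$ solves \eqref{linear} with the averaged coefficients $\int_0^1D\psi(t,\bar\Theta+\rho\hat\Theta,u^\ep)\,d\rho$. These belong to $\mathcal C$; in case (Q) take $h=1+|\bar Z|+|Z^\ep|$. The data $\one_E(\psi(t,\bar\Theta,v)-\psi(t))$ are bounded by $C\one_E$. Hence $\|\hat\Theta\|_\beta+\|\tilde\Theta\|_\beta\le C\sqrt\ep$.

For $\psi=b,g,l$, use \eqref{Taylor} outside $E$, and the growth bounds and \eqref{local} on $E$. This gives
\begin{equation}\label{drift}
\psi(t,\Theta^\ep,u^\ep)-\psi(t)=D\psi(t)\tilde\Theta+O\big(\one_E+|\tilde\Theta|_t^2\big).
\end{equation}
For the diffusion coefficient we have the identity
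$$
\sigma(t,\Theta^\ep,u^\ep)-\sigma(t)=\one_E\delta\sigma+D\sigma(t)\Theta_1+\mathfrak sR+\sigma^0,
$$
where
\begin{align*}
\mathfrak s&:=\int_0^1D\sigma(t,\bar\Theta+e+\Theta_1+\rho R,u^\ep)\,d\rho,\\
\sigma^0&:=\sigma(t,\bar\Theta+e+\Theta_1,u^\ep)-\sigma(t,\bar\Theta+e,u^\ep)-D\sigma(t)\Theta_1=O\big(|\Theta_1|_\sigma^2+\one_E\xi^*\big).
\end{align*}
On $E$ we have $\nabla Xa=\delta\sigma$ and, by \eqref{algebra}, $\nabla Ya=\Delta^\top$. It\^o's formula and \eqref{local} therefore give
\begin{align*}
dX_1&=\big(Db(t)\Theta_1+O(\one_E)\big)dt+\big(D\sigma(t)\Theta_1+\one_E\delta\sigma\big)dW,\\
-dY_1&=\big(Dg(t)\Theta_1+O(\one_E)\big)dt-(Z_1+\one_E\Delta)^\top dW,\qquad Y_1(T)=\la\phi_x,X_1(T)\ra .
\end{align*}
Subtracting, we see that $R$ solves \eqref{linear} with coefficients $(Db(t),\mathfrak s,Dg(t),\phi_x^\top)\in\mathcal C$. By \eqref{Kbound}, its data satisfy
$$
\|\mathfrak d\|_{\beta/4}\le C\big\|\ep+\sqrt\ep\,\xi^*+|\tilde\Theta|_*^2+\mathcal K(\xi^*)^2\big\|_{\beta/4}\le C\ep .
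$$
Thus $\|R\|_{\beta/4}\le C\ep$. Also $\|R\|_\alpha\le\|\tilde\Theta\|_\alpha+\|\Theta_1\|_\alpha\le C_\alpha\sqrt\ep$ for every $\alpha<\beta$. Interpolation gives the last assertion of the lemma.

By \eqref{drift},
$$
\hat L=\int_0^TDl(t)\tilde\Theta\,dt+\la f_x,\hat X(T)\ra+f_y\hat Y(0)+O\big(\ep+|\tilde\Theta|_*^2\big).
$$
Since $(\int_0^T|Dl|^2dt)^{1/2}+|f_x|+|f_y|\in L^\beta$, we get $\|\hat L\|_{\beta/2}\le C\sqrt\ep$. Now substitute $\tilde\Theta=\Theta_1+R$. The contribution of $R$ is $O(\ep)$ in $L^{\beta/5}$. After an integration by parts, the contribution of $\Theta_1$ is
$$
\la\Lambda(0),\xi(T)\ra-\int_0^T\la\sfc,d\xi\ra=\la\Lambda(s),y_s\ra-\int_s^{s+\ep}\la\sfc(t)-\sfc(s),d\xi(t)\ra .
$$
By the definition of $E$, the last integral is $O(\ep)$ in every $L^\alpha$ with $\alpha<\infty$.
\end{proof}

\begin{mylem}\label{lem-duality}
$\E[\chi\hat L]=\E\int_E\mathcal H(t)\,dt+o(\ep)$.
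\end{mylem}

\begin{proof}
Apply It\^o's formula to $\la\mu,\hat X\ra-\lambda\hat Y$. In view of \eqref{Hint}, we obtain the exact identity
\begin{equation}\label{exact}
\E[\chi\hat L]=\E\int_0^T\big[H(t,\Theta^\ep,u^\ep)-H(t)-DH(t)\hat\Theta\big]dt+\E\,\mathcal N_T(\hat X(T),\hat Y(0)).
\end{equation}
Here $\mathcal N_T$ is the first-order Taylor remainder of $\chi f+\lambda(T)\phi$ at $(\bar X(T),\bar Y(0))$.

\emph{Step 1: on $E$.} The integrand in \eqref{exact} differs from $\delta H-\la H_z,\Delta\ra$ by at most
$$C(\Xi+|\nu|)|\tilde\Theta|+C\Xi|\tilde\Theta|^2.$$
The quantity $(\int_E|\tilde\Theta|^2dt)^{1/2}$ is at most $C\sqrt\ep\,\xi^*+|R|_*$. It is therefore $O(\ep)$ in $L^{\beta/4}$ and $o(\sqrt\ep)$ in $L^{\beta/2}$. Moreover $(\int_E(\Xi+|\nu|)^2dt)^{1/2}\to0$ in $L^{\beta_*}$. By H\"older's inequality, the difference contributes $o(\ep)$.

\emph{Step 2: removing $R$ outside $E$.} There the integrand is $\mathcal N(t,\Theta_1+R)$, where
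$$\mathcal N(t,\vartheta):=H(t,\bar\Theta+\vartheta,\bar u)-H(t)-DH(t)\vartheta.$$
Put $S:=|\Theta_1|_*+|R|_*$. Use \eqref{Dg}, together with the fact that $D\sigma$ is bounded and Lipschitz, to get
\begin{multline*}
\int_0^T|\mathcal N(t,\Theta_1+R)-\mathcal N(t,\Theta_1)|\,dt\\
\le C\Xi(S+S^2)|R|_*+C\Big(\int_0^T|\nu|^2\big(1\wedge(|\Theta_1|+|R|)\big)^2dt\Big)^{1/2}|R|_* .
\end{multline*}
The first term has expectation $o(\ep)$, by Lemma \ref{lem-expansion} with $\alpha=3\beta/4$. In the second term, the first factor tends to $0$ in $L^{\beta_*}$ by dominated convergence, and $\|R\|_{\beta/4}\le C\ep$. So its expectation is also $o(\ep)$. In the same way we may replace $\mathcal N_T(\hat X(T),\hat Y(0))$ by $\mathcal N_T(X_1(T),0)$.

\emph{Step 3: the quadratic form.} Let
$$
\eta(t,\delta):=\sup_{0<|y|\le\delta}|y|^{-2}\big|\mathcal N(t,\nabla\Theta y)-\tfrac12y^\top\nabla\Theta^\top D^2H(t)\nabla\Theta y\big|,\qquad\eta(t,0):=0 .
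$$
Then $\eta\le C\mathcal W$ by \eqref{Taylor} and its analogue for $\sigma$, and $\eta(t,\delta)\to0$ as $\delta\to0$. By \eqref{W}, H\"older's inequality and dominated convergence,
$$
\E\Big[(\xi^*)^2\Big(\int_0^T\eta(t,\xi^*)\,dt+\int_E\mathcal W\,dt\Big)\Big]=o(\ep).
$$
The terminal term is treated likewise. Put $G:=\nabla X^\top\Gamma\nabla X$. Up to $o(\ep)$, the part of \eqref{exact} outside $E$ together with the terminal term equals
\begin{equation}\label{quadratic}
\tfrac12\E\Big[\xi^\top(T)G(T)\xi(T)+\int_0^T\xi^\top\nabla\Theta^\top D^2H(t)\nabla\Theta\,\xi\,dt\Big].
\end{equation}
By \eqref{Gamma}, $dG=-\nabla\Theta^\top D^2H\nabla\Theta\,dt+\sum_jG'_j\,dW^j$, where $\sup_t|G|$ and $(\int_0^T|G'|^2dt)^{1/2}$ belong to $L^{\beta_1}$. It\^o's formula turns \eqref{quadratic} into
$$
\E\int_E\Big[\tfrac12\tr(\delta\sigma^\top\Gamma\delta\sigma)+\sum_j\xi^\top G_j'a^j\Big]dt .
$$
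The last term contributes at most $C\sqrt\ep\,\E[\xi^*(\int_E|G'|^2dt)^{1/2}]=o(\ep)$.
\end{proof}

\subsection{Averaging and the maximum condition}

The increment $y_s$ is not independent of $\bar L$, $F$ or $\Lambda(s)$, and $B$ has no second-order expansion. The next lemma shows that this dependence can be neglected after averaging over $s$. Its bound holds for all Lipschitz functions at once, so the function may be random.

\begin{mylem}\label{lem-average}
Let $\eta_1,\dots,\eta_I$ be random vectors in $\R^{n+1}$, adapted to a filtration $(\mathcal B_i)_{i=0}^I$. Suppose that $\|\eta_i\|_\alpha\le M_\alpha$ for all $i$ and all $\alpha<\infty$. Let $\pi_i$ be the conditional law of $\eta_i$ given $\mathcal B_{i-1}$. There is a random variable $S$, whose moments are bounded in terms of $n$ and $(M_\alpha)$ only, such that almost surely
$$
\Big|\sum_{i=1}^I\Big(\Psi(\la\mathbf e,\eta_i\ra)-\int\Psi(\la\mathbf e,y\ra)\,\pi_i(dy)\Big)\Big|\le S\sqrt I\,\Big(\int_\R\frac{|\Psi'(z)|^2}{1+z^2}\,dz\Big)^{1/2}
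$$
for all vectors $|\mathbf e|\le1$ and all Lipschitz functions $\Psi:\R\to\R$.
\end{mylem}

\begin{proof}
Let $\mathbb H:=L^2(\R,(1+z^2)dz)$ and $\iota(x):=\one_{(0,x)}-\one_{(x,0)}\in\mathbb H$. Then $\Psi(x)-\Psi(0)=\int\Psi'\iota(x)\,dz$, and
$$\|\iota(x)-\iota(x')\|_{\mathbb H}^2\le|x-x'|(1+x^2+x'^2).$$
The $\mathbb H$-valued random field
$$
\mathcal T(\mathbf e):=I^{-1/2}\sum_{i=1}^I\Big(\iota(\la\mathbf e,\eta_i\ra)-\int\iota(\la\mathbf e,y\ra)\,\pi_i(dy)\Big)
$$
is almost surely continuous, and $\mathcal T(0)=0$. Its summands are martingale differences. Burkholder's inequality in $\mathbb H$, followed by the inequalities of Minkowski and Jensen, gives
$$
\E\|\mathcal T(\mathbf e)-\mathcal T(\mathbf e')\|_{\mathbb H}^\alpha\le C_\alpha|\mathbf e-\mathbf e'|^{\alpha/2}
$$
on $[-1,1]^{n+1}$, for every $\alpha\ge2$. For $\alpha>2(n+1)$, Kolmogorov's criterion bounds the $\alpha$th moment of $S:=\sup_{|\mathbf e|\le1}\|\mathcal T(\mathbf e)\|_{\mathbb H}$. The sum in the statement equals $\sqrt I\int\Psi'\mathcal T(\mathbf e)\,dz$, so the Cauchy--Schwarz inequality finishes the proof.
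\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-general}]
Let $A$ satisfy \eqref{local}. Suppose in addition that either $\delta\sigma=0$ on $A$, or
\begin{equation}\label{upper}
\varrho(t,y)\le N|y|^2\quad\text{for all }y\in\R^n,\ (t,\omega)\in A .
\end{equation}
Countably many such sets cover $\{\delta\sigma=0\}\cup\mathcal G$ up to a null set, and outside this union \eqref{MP} is trivial. Progressively measurable subsets of $A$ have the same properties. On $A$, the process $\mathcal H$ is integrable and $\mathcal R(t,\delta\sigma)$ is bounded above. It therefore suffices to prove
\begin{equation}\label{goal}
\E\int_0^T\one_A\big[\mathcal H(t)+\tfrac12\mathcal R(t,\delta\sigma(t))\big]dt\ge0 .
\end{equation}

\emph{Step 1: the consequence of optimality.} Let $\varpi(\delta)$ be the Lipschitz constant of $B$ on $[-\delta,\delta]$. Then $\varpi\le2F^*$, and $\varpi(\delta)\to0$ a.s.\ as $\delta\to0$, by Assumption \ref{A4}(i). The quantity
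$$F(\bar L+\hat L)-F(\bar L)-\chi\hat L-B(\hat L)$$
vanishes when $|\hat L|\le1$. Otherwise it is at most $(2\mathcal Q(u^\ep)+3F^*)|\hat L|^{5/2}$. For small $\ep$, the expectation of this bound is at most $C\|\hat L\|_{\beta/2}^{5/2}=O(\ep^{5/4})$. Next, by Lemma \ref{lem-expansion} and dominated convergence,
$$
\E\big|B(\hat L)-B(\la\Lambda(s),y_s\ra)\big|\le C\ep\,\big\|\varpi\big(|\hat L|+|\la\Lambda(s),y_s\ra|\big)\big\|_r=o(\ep).
$$
Combine these estimates with Lemma \ref{lem-duality} and $J(u^\ep)\ge J(\bar u)$. Integrating over $s$, we find
\begin{equation}\label{opt}
0\le\frac1\ep\int_0^{T_N}\Big(\E\int_{E_{s,\ep}}\mathcal H\,dt+\E B(\la\Lambda(s),y_s\ra)\Big)ds+o(1).
\end{equation}

\emph{Step 2: the first term.} Every $dt\times d\mathbb P$-integrable process $V$ satisfies
\begin{equation}\label{translation}
\frac1\ep\int_0^{T_N}\E\int_s^{s+\ep}\big|\one_{E_{s,\ep}}(t)V(t)-\one_A(s)V(s)\big|\,dt\,ds\longrightarrow0 .
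\end{equation}
Indeed, the expression is at most $2\E\int_0^T|V|dt$, so we may assume that $V$ is bounded. If the constraint on $\sfc$ is dropped from $E_{s,\ep}$, the claim follows from the continuity of translations in $L^1$, applied to $\one_AV$. By Markov's inequality, the constraint changes the expression by at most $C\sqrt\ep\,\E\int_0^T|\dot\sfc|\,dt$. This proves \eqref{translation}.

The first term of \eqref{opt} thus tends to $\E\int_0^T\one_A\mathcal H\,dt$. If $\delta\sigma=0$ on $A$, then $y_s=0$ and \eqref{goal} follows. From now on assume \eqref{upper}.

\emph{Step 3: removing the dependence.} Put
$$\hat\Lambda:=(\Lambda(0),1),\qquad \eta_s:=\ep^{-1/2}\big(\xi(T),-\la\sfc(s),\xi(T)\ra\big).$$
Then $\la\Lambda(s),y_s\ra=\sqrt\ep\la\hat\Lambda,\eta_s\ra$. The vector $\eta_s$ is $\cF_{s+\ep}$-measurable and is the image of $y_s$ under an $\cF_s$-measurable linear map. Its moments are bounded uniformly in $s$ and $\ep$.

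Fix $s_0\in[0,\ep)$ and consider the points $s_i=s_0+i\ep\le T_N$. There are at most $C/\ep$ of them. Apply Lemma \ref{lem-average} to the vectors $\eta_{s_i}$, each conditioned on $\cF_{s_i}$, with
$$\mathbf e=\hat\Lambda/|\hat\Lambda|,\qquad\Psi(z)=B(\sqrt\ep|\hat\Lambda|z).$$
Since the conditional law of $y_{s_i}$ is $\cF_{s_i}$-measurable, the $i$th subtracted integral has expectation $\E\varrho(s_i,y_{s_i})$. Also $|\Psi'(z)|\le\sqrt\ep|\hat\Lambda|\varpi(\sqrt\ep|\hat\Lambda||z|)$ a.e. Therefore
$$
\Big|\sum_i\E\big[B(\la\Lambda(s_i),y_{s_i}\ra)-\varrho(s_i,y_{s_i})\big]\Big|\le C\|S\|_{\beta/3}\|\hat\Lambda\|_{\beta/2}\Big\|\Big(\int_\R\frac{\varpi(\sqrt\ep|\hat\Lambda||z|)^2}{1+z^2}\,dz\Big)^{1/2}\Big\|_r .
$$
By dominated convergence, the right side tends to $0$ uniformly in $s_0$. Averaging over $s_0$ gives
\begin{equation}\label{decoupled}
\frac1\ep\int_0^{T_N}\E B(\la\Lambda(s),y_s\ra)\,ds=\frac1\ep\int_0^{T_N}\E\varrho(s,y_s)\,ds+o(1).
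\end{equation}

\emph{Step 4: the Gaussian limit.} The vector $z_s:=\ep^{-1/2}(W(s+\ep)-W(s))$ has law $\gamma_d$ and is independent of $\cF_s$. By It\^o's isometry and \eqref{translation} for the bounded process $a$,
\begin{equation}\label{gauss}
\int_0^{T_N}\E\big|\ep^{-1/2}y_s-\one_A(s)\delta\sigma(s)z_s\big|^2ds\longrightarrow0 .
\end{equation}
For $j\ge1$ let
$$
\mathcal A_j(t,y):=(-j)\vee\sup\big\{2\rho^{-2}\varrho(t,\rho y'):\ 0<\rho<1/j,\ |y'-y|<1/j\big\}.
$$
These functions decrease to $\mathcal A$, and on $A$ they are at most $2N(|y|+1)^2$. Let $O$ be the set of $(s,\omega)$ where the difference in \eqref{gauss} has norm at least $1/j$. Recall that $y_s=0$ for $(s,\omega)\notin A$. For $\sqrt\ep<1/j$, \eqref{upper} gives
$$
\frac2\ep\varrho(s,y_s)\le\one_A(s)\mathcal A_j(s,\delta\sigma(s)z_s)+\one_O\big(j+2N\ep^{-1}|y_s|^2\big).
$$
The measure of $O$ tends to $0$, and $\ep^{-1}|y_s|^2$ is bounded in $L^2$. Hence
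$$
\limsup_{\ep\to0}\frac2\ep\int_0^{T_N}\E\varrho(s,y_s)\,ds\le\E\int_0^T\one_A\int_{\R^d}\mathcal A_j(s,\delta\sigma(s)z)\,\gamma_d(dz)\,ds .
$$
Let $j\to\infty$ and use monotone convergence. Together with \eqref{opt} and \eqref{decoupled}, this proves \eqref{goal}.
\end{proof}

\subsection{The recursive and exponential criteria}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $F(x)=x$, $l=0$ and $f(x,y)=y$. Assumption \ref{A4} is trivial, and Proposition \ref{prop}(ii) supplies the remaining hypotheses. We have $\chi=1$, $\mathcal R=0$ and $\Lambda=0$, hence $\tilde m=0$ and $\tilde n=0$. Thus $\mu=\lambda p$ and $\nu=\lambda q+pH_z^\top$. Substitute these into $H_z$ and $H_y$. Since $|p|\,\|\sigma_z\|_\infty\le\frac12$, we obtain
$$|H_y|+|H_z|\le C|\lambda|(w+|q|).$$
So $\lambda$ solves a homogeneous linear equation with square integrable coefficients, and $\lambda(0)=1$. It is therefore positive. Divide \eqref{MP} by $\lambda$.
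\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-exp}]
The normalization by $\theta\zeta$ is the one used in \cite{LZ,DTT,LS}. Assumption \ref{A4} holds by Remark \ref{rem-A4}, with $\chi(t)=\theta\zeta(t)$. By Lemma \ref{lem-adjoint} and Bayes' rule, $\tilde m=\theta\zeta\sfm$. Hence $\tilde n=\theta\zeta(\sfn+\theta\kappa\sfm)$, which gives the formula for $H^\theta$.

We have $|B(h)|\le Ce^{\theta\bar L}h^2$, and $2B(h)/h^2\to\theta^2e^{\theta\bar L}$ as $h\to0$. Moreover $\Lambda(0)\in L^2(\mathbb Q)$, because $\frac1r+\frac4\beta<1$. By dominated convergence, $\mathcal G$ has full measure and
$$
\mathcal R(t,S)=\theta^2\zeta(t)\,S^\top\big(\sfm\sfm^\top+\operatorname{Cov}^{\mathbb Q}(\Lambda(t)|\cF_t)\big)S .
$$
Substituting this and \eqref{Ham} into \eqref{MP}, and dividing by $\zeta>0$, gives \eqref{RSMP}.

The equation for $\sfk$ is It\^o's formula for $\lambda/(\theta\zeta)$. Under $\mathbb Q$, the process $W^{\mathbb Q}:=W-\theta\int\kappa\,dt$ is a Brownian motion, and
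$$d\nabla X=(\hat b+\theta\kappa\hat\sigma)\nabla X\,dt+\hat\sigma\nabla X\,dW^{\mathbb Q}.$$
The process $\nabla X^\top\sfm+\sfc=\E^{\mathbb Q}[\Lambda(0)|\cF_\cdot]$ is a square integrable $\mathbb Q$-martingale. The vanishing of its drift is the equation for $\sfm$. Its diffusion coefficient is $\nabla X^\top(\sfn+\hat\sigma^\top\sfm)$. The conditional It\^o isometry and \eqref{Gamma} now show that
$$
(\nabla X^\top\sfM\nabla X)(t)+\int_0^t\nabla X^\top\big[\theta(\sfn+\hat\sigma^\top\sfm)(\sfn+\hat\sigma^\top\sfm)^\top+\Pi^\top D^2H^\theta\Pi\big]\nabla X\,ds
$$
is a $\mathbb Q$-martingale. The vanishing of its drift is the equation for $\sfM$. The boundary values follow from \eqref{transform}.
\end{proof}

\section{Three examples}

In this section $n=d=1$.

\subsection{An endogenous risk index}

Let
$$
\sigma=\sigma_0(t,x,y,u)+cz,\qquad g=\tfrac12\theta_0(t,x,u)z^2,
$$
where $\theta_0$ is $C^2$ in $x$ and is bounded together with its first two $x$-derivatives. Let $b,\sigma,\phi,l,f$ satisfy Assumption \ref{A1}(i)--(ii), with $\phi$ bounded and $\theta l$, $\theta f$ bounded above. Here $Y$ is a risk-adjusted value whose risk index depends on the state and the control, and $(Y,Z)$ acts on the forward drift and diffusion.

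If $\beta\ge\beta_0$ and $c_1\le c_*$, Theorem \ref{thm-exp} applies to every optimal control, with no further hypothesis on its trajectory. For $v\equiv u\in U$, equation \eqref{algebra} gives $\delta\sigma=\delta\sigma_0/(1-cp)$. With $\theta_0^u:=\theta_0(t,\bar X(t),u)$, the maximum condition reads
\begin{multline*}
\theta\Big\{\delta l+(\sfm+\sfk p)\delta b+\tfrac12\sfk\bar Z^2\delta\theta_0+\big(\sfn+\theta\kappa\sfm+\sfk q+\sfk\theta_0^up\bar Z\big)\delta\sigma\\
+\tfrac12\big(\sfM+\theta\sfm^2+\sfk\theta_0^up^2\big)(\delta\sigma)^2\Big\}\ge0 .
\end{multline*}

\subsection{Shortfall against a random benchmark}

This example shows that the factor $\frac12$ in \eqref{MP} cannot be decreased. Consider the linear system with constant coefficients
$$
dX=(A_1X+B_1Y)\,dt+(u+cZ)\,dW,\quad-dY=(A_2X+B_2Y)\,dt-Z\,dW,\quad Y(T)=X(T).
$$
Take $|B_1|$ and $|c|$ so small that Proposition \ref{prop}(ii) applies and
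$$\dot p+(A_1+B_2)p+B_1p^2+A_2=0,\qquad p(T)=1,$$
has a solution on $[0,T]$ with $|cp|<1$. By uniqueness, $Y=pX$ and $Z=pu/(1-cp)$ for every control.

Let $U\subset\R$ be closed and $u_0\notin U$. Let $X^0$ be the forward state generated by the constant $u_0$. Take $L(u)=X(T)$ and $F(x)=(x-X^0(T))^+$. Then $\Lambda(t)=\exp\int_t^T(A_1+B_1p)\,ds$. With $\rho:=\Lambda/(1-cp)$,
$$L(u)-X^0(T)=\int_0^T\rho(u-u_0)\,dW.$$

Let $\bar u$ be a point of $U$ nearest to $u_0$, and put $V(t,x):=\E(x+\int_t^T\rho(\bar u-u_0)\,dW)^+$. Since $V$ is convex in $x$, It\^o's formula shows that $V(t,\int_0^t\rho(u-u_0)\,dW)$ is a submartingale for every admissible $u$. It is a martingale for the constant control $\bar u$, which is therefore optimal.

Assumptions \ref{A1}--\ref{A4} hold, because $\bar L-X^0(T)$ is a nondegenerate Gaussian variable. For $t<T$, let $\pi(t)>0$ be its conditional density at $0$ given $\cF_t$. Then
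$$
q=\Gamma=0,\qquad\tilde n=\pi\Lambda\rho(\bar u-u_0),\qquad\delta\sigma=\frac{u-\bar u}{1-cp},\qquad\mathcal R(t,S)=\pi\Lambda^2S^2 .
$$
Hence
$$
\mathcal H(t)+\tfrac12\mathcal R(t,\delta\sigma)=\tfrac12\pi(t)\rho^2(t)\big[(u-u_0)^2-(\bar u-u_0)^2\big].
$$
Thus \eqref{MP} says exactly that $\bar u$ is a nearest point. For $U=\{u_0-1,u_0+1\}$ and $u\neq\bar u$, equality holds while $\mathcal R>0$. With any smaller factor in front of $\mathcal R$, the condition would fail.

\subsection{Failure without an integrability condition}

Let $U=\{0,1\}$, $\theta=1$, $g=\phi=0$, and
$$
dX=u\,dt+X\,dW,\qquad X(0)=0,\qquad L(u)=X^2(T)-\int_0^Tu\,dt .
$$
Here $c_1=0$ and $p=q=0$. So Assumptions \ref{A1}--\ref{A3} hold, as do all the hypotheses of \cite[Theorem 3.1]{LS}.

The control $\bar u=0$ has $\bar L=0$ and $J(\bar u)=1$. If $u$ is not a.e.\ zero, then $X\ge0$ and $\mathbb P(X(t)>0)>0$ for some $t<T$. Moreover
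$$X(T)\ge X(t)e^{W(T)-W(t)-(T-t)/2}.$$
A lognormal variable has no finite exponential moment of positive order, so $J(u)=\infty$. Thus $\bar u$ is optimal.

Along $\bar u$ we have $\sfm=\sfn=\sfk=\kappa=0$ and $\delta\sigma=0$. For $v\equiv1$, the left side of \eqref{RSMP} equals $-1$, and so does the Hamiltonian difference in \cite{LS}. Condition \eqref{expint} therefore cannot be omitted, and exponential moments of the optimal cost alone cannot replace it.

\section{Concluding remarks}

Under small coupling and Assumptions \ref{A1}, \ref{A3}(ii) and \ref{A4}, we have extended the risk-sensitive global maximum principle for fully coupled FBSDEs to quadratic generators and to random, locally Lipschitz disutilities.

Several restrictions remain. In the quadratic case the terminal function is bounded, so the unbounded terminal values of \cite{HLW} are not covered. If $\sigma_z$ depends on the state, we need a moment condition on $\nabla Z$. We do not treat an optimal cost that lies at a kink of $F$ with positive probability, and outside $\mathcal G$ we obtain information only for variations with $\delta\sigma=0$. Finally, we do not claim that the exponent $r$ is optimal.

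\end{document}
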